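# The Price of Frequentist Coverage in Likelihood-Free Inference: Matching Bounds on the Typical Volume of Joint Confidence Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Likelihood-free frequentist inference (LF2I) calibrates an arbitrary test statistic into a valid confidence set. Its power theory aims at two ideal statistics, the likelihood ratio (ACORE) and the Bayes factor (BFF), the second of which minimizes expected volume. We ask how far these ideals can be improved on typical data. We study joint confidence sets for $d$ independent objects, each measured once, with parameters drawn from the proposal distribution. We assume exact calibration, a parameter space of finite volume, a bounded log proposal density, a common support, and a second-moment bound on the log posterior. Up to $O(\sqrt d)$, the log-volume of every valid set exceeds that of the Bayesian credible set by order $d\,\omega(1/d)$, with probability bounded away from zero. Here $\omega$ is an explicit Hellinger modulus. LF2I attains this order once its reference distribution is changed. For Poisson counts with rates uniform on $(0,M]$, the optimal excess is asymptotic to $\frac{M^2}{6}d(\log\log d/\log d)^6$. Under an integrability condition, exact ACORE and BFF instead lose order $d$ unless an explicit function of the parameter is constant. In a finite example, both typically retain $N^{(1-\epsilon)d}$ of the $N^d$ candidates, while another valid set retains at most $N^{\epsilon d}$.

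## 1. Introduction

A scientist who reports a confidence set wants it to cover the truth and to exclude as much else as possible. The LF2I framework of Dalmasso, Masserano, Zhao, Izbicki and Lee [7] pursues these goals separately for simulator models. Calibration provides coverage, and the test statistic determines size.

The power theorems of [7] show that tests built from learned odds approach the exact likelihood ratio and Bayes factor tests. The second target appears to be the best possible. By an argument of Pratt [15], recently developed for this framework in [4], its confidence sets have the least expected volume when the proposal distribution matches the population.

In high dimensions, however, expected volume can be determined by data sets of exponentially small probability. Two questions therefore remain.

**i)** How small can a valid confidence set be on typical data, compared with a Bayesian credible set that has no coverage obligation?

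**ii)** Do ACORE and BFF reach that limit when the odds and critical values are exact?

**Novelty and significance.** We answer both questions for joint inference on $d$ independent objects, each with its own parameter and one measurement. The one-object model is arbitrary, subject to the conditions in the abstract (Assumption 1). Parameters follow the proposal distribution, which is the case in which BFF is optimal in expectation.

- **A lower bound.** Up to $O(\sqrt d)$, every valid procedure pays order $d\,\omega(1/d)$ in the upper quantiles of its log-volume, even if it knows the likelihood (Theorem 1).
- **A matching construction.** Replacing the reference distribution in the odds attains this order, with a finite-sample guarantee (Theorem 2).
- **The exact loss of ACORE and BFF.** Under an integrability condition, we find the volume exponent of every nondegenerate additive statistic (Theorem 3). In continuous identifiable models, the loss of BFF can be made arbitrarily small at an exponentially small relative cost in expected volume (Theorem 4).

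Section 6 evaluates the excess log-volume over the credible set in four models:

| One-object model | Best valid set | Exact BFF |
|---|---|---|
| Gaussian mean, uniform on an interval | $O(\sqrt d)$ | order $d$ |
| Noisy angle, rough proposal | order $d^\gamma$, any chosen $\gamma\in(\frac12,1)$ | order $d$ |
| Poisson rate, uniform on $(0,M]$ | $\sim\frac{M^2}{6}d\left(\frac{\log\log d}{\log d}\right)^6$ | order $d$ |
| Bernoulli probability, uniform | order $d$ | optimal up to $O(\sqrt d)$ |

Earlier work is discussed in Section 7.1, and proofs are in the appendices.

## 2. Statistical Inference for Many Objects

**Model and volume.** One object with parameter $\theta\in\Theta$ produces $X\sim F_\theta$. A measure $\mu$ on $\Theta$ defines volume. We write $\pi$ for both the proposal distribution and its $\mu$-density. For a distribution $Q$ on $\Theta$, let $G_Q=\int F_\theta\,dQ(\theta)$, and put $G=G_\pi$.

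Given $\boldsymbol\theta\in\Theta^d$, the data $\mathbf X=(X_1,\dots,X_d)$ have independent coordinates $X_i\sim F_{\theta_i}$. A jointly measurable, possibly randomized set $R(\mathbf X)\subseteq\Theta^d$ is *valid* if
$$\mathbb P_{\boldsymbol\theta}(\boldsymbol\theta\in R(\mathbf X))\ge1-\alpha\qquad\text{for every }\boldsymbol\theta\in\Theta^d,$$
where $\alpha\in(0,1)$ is fixed. Its volume is $|R|=\mu^{\otimes d}(R(\mathbf X))$. Without subscripts, $\mathbb P$ and $\mathbb E$ refer to independent $\theta_i\sim\pi$, so that $\mathbf X\sim G^{\otimes d}$.

**Neyman sets.** A function $f(x;\theta)$ defines the statistic $\lambda(\mathbf X;\boldsymbol\theta)=\sum_i f(X_i;\theta_i)$ and the valid set
$$R_f(\mathbf X)=\{\boldsymbol\theta:\lambda(\mathbf X;\boldsymbol\theta)\ge C_{\boldsymbol\theta}\},\qquad C_{\boldsymbol\theta}=\sup\{c:\mathbb P_{\boldsymbol\theta}(\lambda(\mathbf X;\boldsymbol\theta)<c)\le\alpha\}.\tag{1}$$
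The $C_{\boldsymbol\theta}$ are the critical values that LF2I estimates by quantile regression. Adding a function of $\theta$ to $f$ leaves $R_f$ unchanged.

**ACORE and BFF.** With the marginal $G$ as reference, the odds are $\mathbb O(x;\theta)=(dF_\theta/dG)(x)$. The exact versions of the two methods in [7] give the sets (1) with
$$f_{\rm BFF}=\log\mathbb O(x;\theta),\qquad f_{\rm ACORE}=\log\mathbb O(x;\theta)-\log\sup_{\theta'}\mathbb O(x;\theta').$$
The second is the likelihood ratio ordering of [11]. The first gives the same sets as the exact posterior statistic of [4].

**The Bayesian benchmark.** Define
$$\ell(x;\theta)=\log\pi(\theta\mid x)=\log\pi(\theta)+\log\mathbb O(x;\theta),\qquad b(\theta)=\mathbb E_\theta\,\ell(X;\theta),\qquad H=-\int b\,d\pi .$$
Thus $H$ is the conditional entropy of $\theta$ given $X$. If $\mathbb E\ell^2<\infty$, the posterior second moment of $\sum_i\ell(X_i;\theta_i)+dH$ is $O_P(d)$. By Chebyshev's inequality, the smallest set with posterior probability at least $1-\alpha$ has log-volume $dH+O_P(\sqrt d)$. We therefore call $\log|R|-dH$ the *excess log-volume*.

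## 3. Confidence Sets via a Corrected Reference Distribution

### 3.1 Corrected Odds

BFF accepts $\boldsymbol\theta$ roughly when its log posterior exceeds $\sum_ib(\theta_i)$. If $b$ varies, candidates with many low values of $b(\theta_i)$ face a low threshold, and they can fill most of the set. This suggests making the threshold flatter.

Write $Th(\theta)=\mathbb E_\theta h(X)$. Replacing the reference $G$ by the possibly unnormalized measure $e^hG$ gives the statistic
$$f_h(x;\theta)=\log\mathbb O(x;\theta)-h(x),\tag{2}$$
and replaces $b$ by $b-Th$. ACORE and BFF both have this form. A good $h$ makes $b-Th$ nearly constant without adding too much noise.

### 3.2 Choosing the Correction

Let $\mathrm{Hel}^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. For $Q$ with $\mathrm{KL}(Q\|\pi)<\infty$, define
$$J(Q)=\int b\,d\pi-\int b\,dQ-\mathrm{KL}(Q\|\pi),\qquad \omega(\delta)=\sup\{J(Q):\mathrm{Hel}^2(G_Q,G)\le\delta\}.\tag{3}$$
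When $G_Q=G$, the quantity $H+J(Q)$ is the conditional entropy under the population $Q$. So $\omega$ measures how much extra uncertainty a population can have while producing nearly the same data.

The functional $J$ is concave, $\mathrm{Hel}^2$ is convex, and $J(\pi)=0$. Hence $\omega$ is concave, nondecreasing and nonnegative.

> **Algorithm 1.** Construct a $(1-\alpha)$ confidence set with volume tolerance $\eta\in(0,1)$.
>
> 1. Set $\delta=d^{-1}\log(4/(\alpha\eta))$, and let $a\ge0$ be a supergradient of $\omega$ at $\delta$.
> 2. If $a=0$, set $h=0$. Otherwise let $Q_*$ maximize $J(Q)-a\,\mathrm{Hel}^2(G_Q,G)$, and set $h=-\frac a2\log(dG_{Q_*}/dG)$.
> 3. Return the Neyman set (1) for the statistic (2).

## 4. Theoretical Guarantees

We first bound the volume of all valid sets from below and show that Algorithm 1 matches the bound. We then turn to fixed statistics such as ACORE and BFF.

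### 4.1 A Lower Bound for All Valid Sets

**Assumption 1 (Regular model).** The measure $\mu$ is finite and $\log\pi$ is bounded. The $F_\theta$ are mutually absolutely continuous with jointly measurable densities, and $K:=\sup_\theta\mathbb E_\theta\,\ell(X;\theta)^2<\infty$.

For such $\mu$ and $\pi$, this is weaker than the bounded odds condition of [7, Assumption 5]. It implies $|b|\le\sqrt K$, so $\omega$ is bounded.

**Theorem 1.** *Under Assumption 1, let $\epsilon\in(0,1)$ and $d\ge1$, and let $R$ be any valid set.*

*(a) There is a constant $C=C(K,\epsilon)$ such that*
$$\mathbb P\Big(\log|R|\ge dH+d\,\omega(\epsilon^2/d)-C\sqrt d\Big)\ge\frac{1-\alpha}{13}-3\epsilon .$$

*(b) If $dQ/d\pi\le\bar q$ and $\mathrm{Hel}^2(G_Q,G)\le\epsilon^2/d$, then, with $C=C(K,\epsilon,\bar q)$,*
$$\mathbb P\Big(\log|R|\ge dH+d\,J(Q)-C\sqrt d\Big)\ge1-\alpha-3\epsilon .$$

The procedure may depend on the model and on $\pi$, so no simulation budget avoids the bound. The probability $1-\alpha$ in (b) cannot be increased, because a valid set may be empty with probability $\alpha$.

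### 4.2 Optimality of Corrected Odds

The next theorem bounds the volume from above in terms of the same modulus.

**Theorem 2.** *Under Assumption 1, Algorithm 1 is well defined and its output $R$ is valid. With probability at least $1-\eta$,*
$$\log|R|\le dH+d\,\omega\!\left(\frac1d\log\frac4{\alpha\eta}\right)+\sqrt{\frac{2Kd}{\alpha}}+\log\frac2\eta .$$

Let $V_d(\eta)$ be the infimum of those $v$ for which some valid $R$ satisfies $\mathbb P(\log|R|>dH+v)\le\eta$.

**Corollary 1.** *Under Assumption 1, for $0<\eta<(1-\alpha)/13$ there are $c,C>0$, depending only on $(K,\alpha,\eta)$, such that for all $d$,*
$$c\,d\,\omega(1/d)-C\sqrt d\le V_d(\eta)\le C\,d\,\omega(1/d)+C\sqrt d .$$

The remainder has the same order as the one in the Bayesian benchmark.

### 4.3 Volume of ACORE and BFF Sets

We now fix a statistic $f$ that does not depend on $d$. It may be a learned statistic, with its training sample held fixed. Put $\bar f(x;\theta)=f(x;\theta)-\mathbb E_\theta f(X;\theta)$.

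**Assumption 2 (Regular statistic).** We have $\sup_\theta\mathbb E_\theta\bar f(X;\theta)^2<\infty$ and $\bar f(x;\theta)\le\Gamma(x)$ for some $\Gamma\in L^1(G)$. Moreover, $\bar f$ is not $(G\times\mu)$-a.e. equal to a function of $x$ alone.

For $s\ge0$, let $q_s(\cdot\mid x)$ be the $\mu$-density proportional to $e^{s\bar f(x;\cdot)}$.

**Theorem 3.** *Under Assumptions 1 and 2, as $d\to\infty$,*
$$\frac1d\log|R_f|\xrightarrow{\ P\ }H+\Delta(f),\qquad \Delta(f)=\min_{s\ge0}\ \mathbb E\,\mathrm{KL}\big(\pi(\cdot\mid X)\,\big\|\,q_s(\cdot\mid X)\big).$$

**Corollary 2.** *Under the same assumptions, $\Delta(f)=0$ requires that $b=Tk$ almost everywhere for some function $k$. For a statistic of the form (2), $\Delta(f_h)=0$ if and only if $b-Th$ is almost everywhere constant.*

In particular, BFF sets are exponentially larger than credible sets whenever $b$ is not almost everywhere constant. The next assumption makes this loss avoidable.

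**Assumption 3 (Approximate unbiased estimation).** For every $\epsilon>0$ there is a bounded $h$ with $\sup_\theta|b(\theta)-Th(\theta)|\le\epsilon$.

This holds in continuous identifiable models. By this we mean that $\Theta$ is a compact metric space, $b$ is continuous, $\theta\mapsto F_\theta$ is continuous in total variation, and $Q\mapsto G_Q$ is injective on all Borel probability measures. Indeed, a nonzero signed measure annihilating every $Th$ would have total mass zero, and its normalized positive and negative parts would give the same mixture. By Hahn–Banach, the functions $Th$ are therefore dense in $C(\Theta)$.

**Theorem 4.** *Under Assumptions 1 and 3, for every $\epsilon>0$ there are $c>0$ and valid randomized sets $R'$, defined for all large $d$, such that:*

1. *$R'\subseteq R_{\rm BFF}$, except on an event that is independent of the data and has probability at most $e^{-cd}$;*
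2. *$\mathbb E|R'|\le(1+e^{-cd})\,\mathbb E|R_{\rm BFF}|$;*
3. *$\mathbb P(\log|R'|\le d(H+\epsilon))\to1$.*

When $\epsilon<\Delta(f_{\rm BFF})$, the new set is exponentially smaller than the BFF set with probability tending to one. It gives up only an exponentially small fraction in expected volume.

## 5. Extension to Nuisance Parameters

Let $\theta=(\phi,\psi)$, where only $\phi$ is of interest. In this section $\mu$ measures volume in $\phi$. We set $\ell(x;\phi)=\log\pi(\phi\mid x)$, $b(\phi,\psi)=\mathbb E_{\phi,\psi}\ell(X;\phi)$ and $H=-\int b\,d\pi$.

Coverage at all nuisance values is obtained from the cutoffs $\inf_{\boldsymbol\psi}C_{(\boldsymbol\phi,\boldsymbol\psi)}$. The hybrid method h-BFF of [7] gives up that guarantee. It is BFF for the marginal model $\int F_{\phi,\psi}\,d\pi(\psi\mid\phi)$.

**Proposition 1.** *Suppose $\sup_\theta\mathbb E_\theta\ell^2<\infty$ and Assumption 3 holds for $b(\phi,\psi)$. For every $\epsilon>0$ there is a bounded $h$ with the following property. The statistic $\sum_i[\ell(X_i;\phi_i)-h(X_i)]$, with the infimum cutoffs, gives a set that is valid at all nuisance values and has log-volume at most $d(H+\epsilon)$ with probability tending to one.*

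Suppose also that the marginal model and its BFF statistic satisfy Assumptions 1 and 2, and that $\mathbb E[b\mid\phi]$ is not almost surely constant. By Corollary 2, for small $\epsilon$ this fully valid set is exponentially smaller than the h-BFF set, with probability tending to one.

## 6. Examples

### 6.1 Poisson Counts: A Sharp Constant

Let $X\sim\mathrm{Pois}(\theta)$ on $\Theta=(0,M]$, with Lebesgue volume and uniform $\pi$. Put
$$p_d=\frac{M^2}{6}\,d\left(\frac{\log\log d}{\log d}\right)^{6}.$$

**Proposition 2.** *For every sequence of valid sets and every $\epsilon>0$,*
$$\liminf_{d\to\infty}\mathbb P\big(\log|R|\ge dH+(1-\epsilon)p_d\big)\ge1-\alpha .$$
*Algorithm 1 with $\eta=1/d$ gives $\log|R|\le dH+(1+o(1))p_d$ with probability at least $1-1/d$. Every fixed statistic satisfying Assumption 2, including ACORE and BFF, has $\Delta(f)>0$.*

The cause is the term $\theta\log\theta$ in $b$, which has no unbiased estimator. The optimal reference must therefore change with $d$.

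### 6.2 Other Models: From Square-Root to Linear Cost

**Proposition 3.**

*(a) Let $X\sim N(\theta,1)$ on $\Theta=[-M,M]$, with Lebesgue volume and uniform $\pi$. Then $\omega(\delta)=O(\sqrt\delta)$, while ACORE and BFF both have $\Delta>0$.*

*(b) For every $\gamma\in(\frac12,1)$ there is a location model on the circle, with a proposal satisfying Assumption 1, for which $\omega(\delta)\asymp\delta^{1-\gamma}$ as $\delta\to0$ and $\Delta(f_{\rm BFF})>0$.*

*(c) Let $X\sim\mathrm{Ber}(\theta)$ on $\Theta=(0,1)$, with Lebesgue volume and uniform $\pi$. Then $\omega$ is a positive constant, and Algorithm 1 returns the BFF set.*

In (a), the classical $\chi^2$ ball intersected with the cube has $\Delta=0$. It is thus typically exponentially smaller than both the ACORE set and the BFF set.

### 6.3 Faint and Bright Objects: The Largest Possible Gap

With $N$ parameter values and counting measure, the exponents in Theorem 3 lie between $0$ and $\log N$. The loss of ACORE and BFF can fill almost this whole range.

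**Proposition 4.** *For every $\epsilon>0$ there is a finite model with $N\ge2$ parameter values, positive likelihoods and uniform $\pi$, together with a function $h$, such that with probability tending to one,*
$$|R_{\rm ACORE}|\ge N^{(1-\epsilon)d},\qquad |R_{\rm BFF}|\ge N^{(1-\epsilon)d},\qquad |R_{f_h}|\le N^{\epsilon d}.$$

In this model, bright objects usually reveal their parameter and a small fraction of faint objects rarely do. ACORE and BFF fail to reject explanations in which nearly every object is faint.

## 7. Conclusions and Discussion

**Validity.** In the setting studied, the cost of frequentist coverage is governed by populations that the data cannot distinguish from the proposal. It ranges from $O(\sqrt d)$ to order $d$.

**Power.** Perfectly estimated odds need not give the smallest sets on typical data. The biased odds $\mathbb Oe^{-h}$ have positive integrated odds loss in the sense of [7], yet they can do exponentially better. For joint sets, Theorem 3 identifies $\Delta(f)$ as the quantity by which to compare statistics.

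**Limitations.** Our results concern joint volume for independent objects, and say nothing about intervals for single coordinates. Algorithm 1 uses the true model and exact critical values, and we do not bound the simulations needed to approximate it. We do not determine the $O(\sqrt d)$ term, and the Poisson asymptotics may require very large $d$.

### 7.1 Related Work

**Optimal expected volume.** The optimality of the Bayes factor ordering goes back to Pratt [15]; see [3] for the multivariate normal case and [4] for generative models. Theorem 4 is consistent with these results. It shows that near-optimal expected volume is compatible with exponentially different typical volumes.

**Shrinkage confidence sets.** Sets of Bayesian shape with frequentist coverage have been studied extensively for normal means [5, 17]. Subtracting an unbiased estimate of loss is the idea behind the confidence balls of Stein [16], Li [13] and Beran [2]. Our correction $h$ applies that idea to logarithmic loss, and we claim no novelty for the Gaussian upper bound. Our contribution is the general lower bound and its attainment, including models in which no unbiased estimate exists.

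**Entropy and set size.** Behboodi et al. [1] obtain the conditional entropy exponent and its square-root correction for joint prediction sets with marginal coverage. They also bound the loss from an approximate posterior by a Kullback–Leibler term. The term $d\,\omega(1/d)$, and the centering in Theorem 3, arise from requiring coverage at every $\boldsymbol\theta$. Our change of measure is in the style of Verdú and Han [18]. The tilting in Theorem 3 is a conditional Cramér argument of the kind surveyed in [8].

**Moduli and moment matching.** Hellinger moduli for linear functionals are due to Donoho and Liu [9]. Juditsky and Nemirovski [12] and Polyanskiy and Wu [14] attain such bounds by convex duality, and Appendix B borrows the square-root likelihood ratio used in [12]. For volumes, the functional acquires the entropy penalty in (3). Polynomial approximation of $\theta\log\theta$ is familiar from entropy estimation [19]. Here the penalty leads to a squared $L^2$ error in place of a uniform error, which produces the sixth power.

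## Appendix A. Proof of the Lower Bound

We use the standard inequalities $\mathrm{TV}\le\mathrm{Hel}$, $\mathrm{Hel}^2\le2\,\mathrm{TV}$ and $\mathrm{Hel}^2(P^{\otimes d},P'^{\otimes d})\le d\,\mathrm{Hel}^2(P,P')$. We also use Feige's inequality [10, Theorem 1]: if $Y_1,\dots,Y_d$ are independent and nonnegative with means at most $y>0$, then
$$\mathbb P\Big(\sum_iY_i<\sum_i\mathbb EY_i+y\Big)\ge\frac1{13}.$$

**Proof of Theorem 1.** For (a), choose $Q$ with $\mathrm{Hel}^2(G_Q,G)\le\epsilon^2/d$ and $J(Q)\ge\max\{0,\omega(\epsilon^2/d)-1/d\}$. For (b), use the given $Q$. Put $q=dQ/d\pi$, and let $\mathbb P^Q$ be the law with independent $\theta_i\sim Q$.

Under $\mathbb P^Q$, the density of $(\boldsymbol\theta,\mathbf X)$ with respect to $\mu^{\otimes d}\times G^{\otimes d}$ is $e^W$, where
$$W=\sum_i[\ell(X_i;\theta_i)+\log q(\theta_i)],\qquad \mathbb E^QW=-d(H+J(Q)).$$
Put $w=-d(H+J(Q))+C_1\sqrt d$. We claim that, for a suitable $C_1$,
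$$\mathbb P^Q(\boldsymbol\theta\in R,\ W\le w)\ge\kappa(1-\alpha)-\epsilon,\tag{4}$$
with $\kappa=1/13$ in (a) and $\kappa=1$ in (b). Write $\log q=\log^+q-\log^-q$, and note that $q\log^-q\le1$ and $q(\log^-q)^2\le1$.

In (b), each summand of $W$ has second moment at most $2K+2(1+\log^2\bar q)$. Chebyshev's inequality and validity give (4).

In (a), $J(Q)\ge0$ implies $\mathrm{KL}(Q\|\pi)\le2\sqrt K$. Hence $Y_i=\log^+q(\theta_i)$ has mean at most $y=2\sqrt K+1$. The event $E=\{\sum_iY_i<d\,\mathbb E^QY_1+y\}$ has probability at least $1/13$ and depends only on $\boldsymbol\theta$. Validity at every $\boldsymbol\theta$ therefore gives
$$\mathbb P^Q(E,\ \boldsymbol\theta\in R)\ge(1-\alpha)/13.$$
The remaining summands $\ell-\log^-q$ have second moment at most $2K+2$. Applying Chebyshev's inequality to their sum gives (4).

Next, integrating the density $e^W$ over $R$, and averaging over any randomization, gives
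$$\mathbb P^Q(\boldsymbol\theta\in R,\ W\le w,\ |R|<\epsilon e^{-w})\le e^w\cdot\epsilon e^{-w}=\epsilon .$$
Together with (4), this yields $\mathbb P^Q(|R|\ge\epsilon e^{-w})\ge\kappa(1-\alpha)-2\epsilon$.

The last event depends only on $\mathbf X$ and the randomization, and $\mathrm{TV}(G_Q^{\otimes d},G^{\otimes d})\le\epsilon$. Its probability under $\mathbb P$ is therefore at least $\kappa(1-\alpha)-3\epsilon$. Taking logarithms and absorbing constants into $C\sqrt d$ proves both parts. ∎

## Appendix B. Proof of the Upper Bound

We use the Gibbs variational formula
$$\log\int e^\varphi d\pi=\sup_Q\Big\{\int\varphi\,dQ-\mathrm{KL}(Q\|\pi)\Big\},$$
where the supremum is over $Q$ of finite divergence. It holds for bounded $\varphi$, and by truncation for $\varphi$ bounded below.

**Lemma 1.** *Under Assumption 1, let $\delta>0$ and let $a\ge0$ be a supergradient of $\omega$ at $\delta$. If $a>0$, the maximizer $Q_*$ in Algorithm 1 exists and $\rho_*=dG_{Q_*}/dG$ is positive $G$-a.s. Put $u=\rho_*^{-1/2}$ if $a>0$, and $u=1$ if $a=0$. Then*
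$$\log\int e^{-b+a(Tu-1)}d\pi+a(\mathbb E_Gu^{-1}-1)\le H+\omega(\delta)-a\delta.\tag{5}$$

**Proof.** Let $\Phi(Q)=J(Q)-a\,\mathrm{Hel}^2(G_Q,G)$. The supergradient inequality gives $\Phi(Q)\le\omega(\delta)-a\delta$ for all $Q$. If $a=0$, the left side of (5) equals $H+\sup_QJ(Q)$, and the claim follows. Assume from now on that $a>0$.

*Existence.* We use the parallelogram argument of [6]. The functional $\Phi+\mathrm{KL}(\cdot\|\pi)$ is concave and continuous in $L^1$. For $\bar Q=(Q+Q')/2$, Pinsker's inequality gives
$$\Phi(\bar Q)-\tfrac12\Phi(Q)-\tfrac12\Phi(Q')\ge\tfrac12\mathrm{KL}(Q\|\bar Q)+\tfrac12\mathrm{KL}(Q'\|\bar Q)\ge\tfrac18\|Q-Q'\|_1^2 .$$
A maximizing sequence is therefore Cauchy in $L^1$. Its limit $Q_*$ is a maximizer, because KL is lower semicontinuous.

*First-order condition.* Write $\rho_Q=dG_Q/dG$, so that $\mathrm{Hel}^2(G_Q,G)=2-2\mathbb E_G\sqrt{\rho_Q}$. Compare $Q_*$ with $(1-t)Q_*+tQ$. By concavity of $J$,
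$$0\ge J(Q)-J(Q_*)+2a\,\mathbb E_G\frac{\sqrt{\rho_*+t(\rho_Q-\rho_*)}-\sqrt{\rho_*}}t .$$
The quotient is integrable at $t=1$ and increases as $t\downarrow0$, so monotone convergence applies. For $Q=\pi$, its limit is infinite wherever $\rho_*=0$. Hence $\rho_*>0$ almost surely.

Put $A=\mathbb E_G\sqrt{\rho_*}=\mathbb E_Gu^{-1}$. Since $\mathbb E_G[\rho_Qu]=\int Tu\,dQ$, the limit for general $Q$ gives
$$J(Q)+a\int(Tu-1)\,dQ\le J(Q_*)+a(A-1).$$
Take the supremum over $Q$ and apply the Gibbs formula:
$$\log\int e^{-b+a(Tu-1)}d\pi\le H+J(Q_*)+a(A-1).$$
After adding $a(A-1)$ to both sides, the right side becomes $H+\Phi(Q_*)$. This proves (5). ∎

**Proof of Theorem 2.** Validity follows from (1). With $u$ as in Lemma 1, we have $h=a\log u$, so we may use the equivalent statistic
$$\lambda=\sum_i[\ell(X_i;\theta_i)-a\log u(X_i)].$$
Put $t=\sqrt{2Kd/\alpha}$. Under $\mathbb P_{\boldsymbol\theta}$, each of the events
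$$\sum_i\ell(X_i;\theta_i)<\sum_ib(\theta_i)-t,\qquad \sum_i\log u(X_i)>\sum_i(Tu(\theta_i)-1)+\log\frac2\alpha$$
has probability at most $\alpha/2$. The first bound is Chebyshev's inequality. The second is Markov's inequality, together with $Tu\le e^{Tu-1}$. Hence
$$C_{\boldsymbol\theta}\ge\sum_i[b(\theta_i)-a(Tu(\theta_i)-1)]-t-a\log\frac2\alpha .$$
By (5), $Tu$ is finite outside a $\mu$-null set, which does not affect volume. Bounding the indicator of $\{\lambda\ge C_{\boldsymbol\theta}\}$ by $e^{\lambda-C_{\boldsymbol\theta}}$ and integrating gives
$$\log|R|\le t+a\log\frac2\alpha+a\sum_i\log u(X_i)^{-1}+\sum_i\log Z(X_i),$$
where
$$Z(x)=\int e^{\ell(x;\theta)-b(\theta)+a(Tu(\theta)-1)}d\mu(\theta),\qquad \mathbb E_GZ=\int e^{-b+a(Tu-1)}d\pi.$$

By two applications of Markov's inequality, with probability at least $1-\eta$ we have both
$$\sum_i\log u(X_i)^{-1}\le d(\mathbb E_Gu^{-1}-1)+\log\frac2\eta,\qquad\sum_i\log Z(X_i)\le d\log\mathbb E_GZ+\log\frac2\eta .$$
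On this event, (5) yields
$$\log|R|\le d(H+\omega(\delta))-ad\delta+a\log\frac4{\alpha\eta}+t+\log\frac2\eta .$$
The two terms containing $a$ cancel by the choice of $\delta$. ∎

**Proof of Corollary 1.** Concavity and $\omega(0)\ge0$ give $\omega(t\delta)\ge t\omega(\delta)$ for $t\le1$, and $\omega(t\delta)\le t\omega(\delta)$ for $t\ge1$. Apply Theorem 2 for the upper bound. For the lower bound, apply Theorem 1(a) with $3\epsilon<(1-\alpha)/13-\eta$. ∎

## Appendix C. Proofs for Fixed Statistics

**Proof of Theorem 3.** Put $S=\sum_i\bar f(X_i;\theta_i)$. By Chebyshev's inequality, every critical value lies within $c\sqrt d$ of the null mean of the statistic, for a constant $c$. Hence
$$\{\boldsymbol\theta:S\ge c\sqrt d\}\subseteq R_f\subseteq\{\boldsymbol\theta:S\ge-c\sqrt d\}.\tag{6}$$

*The limiting function.* Let $L_x(s)=\log\int e^{s\bar f(x;\theta)}d\mu(\theta)$ and $L(s)=\mathbb E_GL_X(s)$. Jensen's inequality and Assumption 2 give the integrable bounds
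$$\mathbb E[s\bar f-\ell\mid X=x]\le L_x(s)\le\log\mu(\Theta)+s\Gamma(x).$$
By dominated convergence, $L$ is finite and continuous on $[0,\infty)$. Since $\mathbb E\bar f=0$,
$$\mathbb E\,\mathrm{KL}\big(\pi(\cdot\mid X)\|q_s(\cdot\mid X)\big)=\mathbb E[\ell-s\bar f+L_X(s)]=L(s)-H .$$

For $s>0$, the derivative $L_x'(s)=\int\bar f q_s\,d\mu$ lies between integrable difference quotients. So $L$ is convex and continuously differentiable on $(0,\infty)$, with $L'=\mathbb E_GL_X'$. It is strictly convex because $\bar f$ is not a function of $x$ alone. For the same reason, and because the posterior is equivalent to $\mu$, monotone convergence gives
$$\lim_{s\to\infty}\frac{L(s)-L(0)}s=\mathbb E_G\operatorname*{ess\,sup}_\theta\bar f(X;\theta)>\mathbb E\bar f=0 .$$
Thus $L$ has a unique minimizer $s_*\ge0$. It remains to show that $d^{-1}\log|R_f|\to L(s_*)$ in probability.

*Upper bound.* By (6), $\log|R_f|\le s_*c\sqrt d+\sum_iL_{X_i}(s_*)$. Apply the law of large numbers.

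*Lower bound.* Fix $s>s_*$ and put $m=L'(s)>0$. Given $\mathbf X$, draw candidate parameters independently from $q_s(\cdot\mid X_i)$. Unconditionally, the summands of $S$ are then i.i.d. with mean $m$. They are integrable because $\bar f\le\Gamma$.

The conditional probability of $\{dm/2\le S\le2dm\}$ therefore exceeds $1/2$ with probability tending to one. For large $d$ this set lies in $R_f$, and on it the sampling density is at most $\exp(2sdm-\sum_iL_{X_i}(s))$. Hence
$$d^{-1}\log|R_f|\ge L(s)-2sL'(s)-o_P(1).$$
Finally, $sL'(s)\to0$ as $s\downarrow s_*$. If $s_*>0$, this follows from $L'(s_*)=0$. If $s_*=0$, it follows because $L'$ is positive and increasing. ∎

**Proof of Corollary 2.** We have $\Delta(f)=0$ exactly when $\ell=s\bar f+k(x)$ almost everywhere for some $s\ge0$ and some $k$. Taking $\mathbb E_\theta$ gives $b=Tk$ for almost every $\theta$, with $k$ integrable under $F_\theta$.

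For $f=f_h$, put $r=b-Th$, so that $\ell=\bar f+h(x)+r(\theta)$. If $r$ is constant, then $q_1$ is the posterior and $\Delta=0$.

Conversely, $\Delta=0$ gives $(1-s)\bar f=k(x)-h(x)-r(\theta)$. If $s=1$, then $r$ is constant. If $s\ne1$, then $\ell$ is the sum of a function of $x$ and a function of $\theta$. This forces $F_\theta=G$ for almost every $\theta$. Then $\bar f=-h+\mathbb E_Gh$, contrary to Assumption 2. ∎

The same factorization shows that $f_h$ meets the last condition of Assumption 2 unless $F_\theta$ is almost everywhere constant in $\theta$.

**Proof of Theorem 4.** Choose a bounded $h$ with $|b-Th|\le\epsilon/4$. Put $f=\ell-h$ and
$$R_0=\Big\{\boldsymbol\theta:\sum_if(X_i;\theta_i)\ge-d\epsilon/2\Big\}.$$
The posterior integrates to one, and $\mathbb E_Gh\ge-H-\epsilon/4$. Therefore
$$\log|R_0|\le d\epsilon/2-\sum_ih(X_i)\le d(H+3\epsilon/4)+O_P(\sqrt d).\tag{7}$$

*Coverage.* We have $\mathbb E_\theta[1/\mathbb O]=1$, and $h$, $b$ and $\log\pi$ are bounded. So $\mathbb E_\theta e^{-\bar f}$ and $\mathbb E_\theta\bar f^2$ are bounded uniformly in $\theta$. For $0\le t\le1/2$ and real $z$, Taylor's formula gives
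$$e^{-tz}\le1-tz+\tfrac12t^2(z^2+3e^{-z}).$$
Thus $\mathbb E_\theta e^{-t\bar f}\le e^{Ct^2}$. Since $\mathbb E_\theta f\ge-\epsilon/4$, Chernoff's bound gives $\mathbb P_{\boldsymbol\theta}(\boldsymbol\theta\notin R_0)\le e^{-c_1d}$ for some $c_1>0$, uniformly in $\boldsymbol\theta$.

Let $R^\beta$ be the BFF set with miscoverage level $\beta$, and put $p=2e^{-c_1d}/\alpha$. Independently of the data, take $R'=R_0\cap R^{\alpha/2}$ with probability $p$, and $R'=R_0\cap R^\alpha$ otherwise. The miscoverage is at most
$$p\alpha/2+(1-p)\alpha+e^{-c_1d}=\alpha.$$
Claim 1 holds for any $c<c_1$ and large $d$. Claim 3 follows from (7).

*Expected volume.* Let $\lambda=\sum_i\log\mathbb O(X_i;\theta_i)$ have null mean $m_{\boldsymbol\theta}$. Its null variance is at most $Kd$. For a fixed candidate $\boldsymbol\theta$,
$$G^{\otimes d}(\boldsymbol\theta\in R^\beta)=\mathbb E_{\boldsymbol\theta}[e^{-\lambda}\mathbb I(\boldsymbol\theta\in R^\beta)].$$
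By Chebyshev's inequality, this is at most $e^{-m_{\boldsymbol\theta}+C\sqrt d}$ for $\beta=\alpha/2$, and at least $\frac{1-\alpha}2e^{-m_{\boldsymbol\theta}-C\sqrt d}$ for $\beta=\alpha$. Integrating over $\boldsymbol\theta$ gives $\mathbb E|R^{\alpha/2}|\le e^{O(\sqrt d)}\mathbb E|R^\alpha|$. Hence $\mathbb E|R'|\le(1+pe^{O(\sqrt d)})\mathbb E|R^\alpha|$, which proves claim 2. ∎

**Proof of Proposition 1.** Choose $h$ as in the preceding proof. Chebyshev's inequality gives $C_{(\boldsymbol\phi,\boldsymbol\psi)}\ge-d\epsilon/4-C\sqrt d$, uniformly in both arguments. For large $d$, the set is therefore contained in $\{\boldsymbol\phi:\sum_i(\ell-h)\ge-d\epsilon/2\}$, to which (7) applies. Validity follows from the infimum in the cutoff. ∎

## Appendix D. Proofs for the Examples

**Lemma 2.** *Suppose $b=r+Th$, where $\int r\,d\pi=0$ and $\sup_\theta\mathbb E_\theta h^2\le\kappa^2$. Then*
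$$\Big|J(Q)+\int r\,dQ+\mathrm{KL}(Q\|\pi)\Big|\le2\kappa\,\mathrm{Hel}(G_Q,G),\qquad\omega(\delta)\le\log\int e^{-r}d\pi+2\kappa\sqrt\delta .$$

**Proof.** The first left side equals $|\int h\,d(G-G_Q)|$. Factor $dG-dG_Q=(\sqrt{dG}-\sqrt{dG_Q})(\sqrt{dG}+\sqrt{dG_Q})$ and apply Cauchy–Schwarz. The second claim then follows from the Gibbs formula. ∎

**Proof of Proposition 2.** Constants may depend on $M$. We have
$$\ell=x\log\theta-\theta-\log z(x),\qquad z(x)=\int_0^Mt^xe^{-t}dt,$$
with $|\log z(x)|\le C(1+x)$. Also, $\mathbb E_\theta(X\log\theta)^2=(\theta+\theta^2)\log^2\theta$ is bounded, and $-\log M\le\sup_\theta\ell\le C(1+x)$. Hence Assumption 1 holds, and Assumption 2 holds for ACORE and BFF. Moreover,
$$b(\theta)=\theta\log\theta-Tk(\theta),\qquad k(x)=x+\log z(x).\tag{8}$$

If some $f$ had $\Delta(f)=0$, then Corollary 2 and (8) would express $e^\theta\theta\log\theta$ as a convergent power series on a right neighborhood of zero. This is impossible, which proves the last claim.

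*Polynomial approximation.* Let $P_j$ be the shifted Legendre polynomials on $[0,1]$. They satisfy $|P_j|\le1$ and $\int_0^1P_j^2=1/(2j+1)$, and their monomial coefficients are at most $8^j$ in absolute value. Rodrigues' formula gives
$$\int_0^1v^tP_j(v)\,dv=\frac{t(t-1)\cdots(t-j+1)}{(t+1)(t+2)\cdots(t+j+1)}.$$
Differentiating at $t=1$ yields, for $j\ge2$,
$$c_j:=\int_0^1v\log v\,P_j(v)\,dv=\frac{(-1)^j}{(j-1)j(j+1)(j+2)}.$$
For $m\ge1$, the residual of $\theta\log\theta$ after $L^2(\pi)$ projection onto polynomials of degree at most $m$ is
$$r_m(\theta)=M\sum_{j>m}(2j+1)c_jP_j(\theta/M).$$
Consequently,
$$\|r_m\|_\infty=O(m^{-2}),\qquad\sigma_m^2:=\int r_m^2\,d\pi=M^2\sum_{j>m}(2j+1)c_j^2\sim\frac{M^2}{3m^6}.$$

Put $m_\delta=\log(1/\delta)/\log\log(1/\delta)$. If $m\sim tm_\delta$ as $\delta\to0$, for a fixed $t>0$, then $m!=\delta^{-t+o(1)}$ and $C^m=\delta^{o(1)}$.

*Upper bound on $\omega$.* The projection is a polynomial $\sum_{j\le m}a_j\theta^j$ with $|a_j|\le C^m$. It equals $Th_m$ for $h_m(x)=\sum_ja_j(x)_j$, where $(x)_j$ is the falling factorial. Since
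$$\mathbb E_\theta[(X)_j^2]=\sum_{l=0}^j\binom jl^2l!\,\theta^{2j-l}\le C^jj!,$$
we have $\sup_\theta\mathbb E_\theta(h_m-k)^2\le C^mm!$ after enlarging $C$. Lemma 2 and $\|r_m\|_\infty\to0$ give
$$\omega(\delta)\le(\tfrac12+o(1))\sigma_m^2+2\sqrt{C^mm!\,\delta}.$$
For $m\sim tm_\delta$ with $t<1$, the last term is $\delta^{(1-t)/2+o(1)}=o(\sigma_m^2)$.

*Lower bound on $\omega$.* Let $dQ=(1-r_m)d\pi$. For large $m$, this is a probability measure with $dQ/d\pi\le2$ and the same first $m$ moments as $\pi$. Expanding $e^{-\theta}$ in the Poisson probabilities gives
$$\mathrm{Hel}^2(G_Q,G)\le\sum_{x,j\ge0}\frac{|\int\theta^{x+j}d(Q-\pi)|}{x!\,j!}\le\sum_{n>m}\frac{(2M)^n}{n!}\le\frac{C^m}{m!}.$$
For $m\sim tm_\delta$ with $t>1$, this is $o(\delta)$.

We have $\mathrm{KL}(Q\|\pi)=(\frac12+o(1))\sigma_m^2$ and $\int r_m\,\theta\log\theta\,d\pi=\sigma_m^2$. Apply the first part of Lemma 2 to (8), absorbing the mean of $\theta\log\theta$ into $k$. This gives $J(Q)=(\frac12+o(1))\sigma_m^2$.

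Letting $t\to1$ in the two bounds proves
$$\omega(\delta)\sim\frac{M^2}{6m_\delta^6}.$$
The lower bound in the proposition follows from Theorem 1(b), using this $Q$ with $\delta=1/d$ and $t$ close to $1$. The tolerance in that theorem can be taken arbitrarily small, because $d\,\mathrm{Hel}^2(G_Q,G)\to0$ and $\sqrt d=o(p_d)$. The upper bound follows from Theorem 2. ∎

**Proof of Proposition 3.** (a) Here
$$\ell=-\tfrac12(x-\theta)^2+k(x),\qquad k(x)=-\log\int_{-M}^Me^{-(x-t)^2/2}dt,$$
and $f_{\rm ACORE}=-\frac12(x-\theta)^2+k_1(x)$ with $k_1(x)=\frac12\operatorname{dist}(x,\Theta)^2$. Both $k$ and $k_1$ are bounded below, grow at most quadratically, and tend to infinity as $|x|\to\infty$. Assumptions 1 and 2 follow. Since $b=T(k-\frac12)$, Lemma 2 gives $\omega(\delta)=O(\sqrt\delta)$.

The Gaussian convolutions $Tk$ and $Tk_1$ are real analytic on $\mathbb R$ and tend to infinity, so neither is constant on $\Theta$. Corollary 2 gives $\Delta>0$ for both methods. It also gives $\Delta=0$ for $f=-\frac12(x-\theta)^2$, which defines the $\chi^2$ ball.

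(b) Let $\mu$ be normalized arc length, and put $\chi_j(\theta)=\cos(2^j\theta)$. Take
$$\pi\propto\exp\sum_{j\ge1}2^{-j(1-\gamma)}\chi_j .$$
Let $X=\theta+Z$, where $Z$ has density $1+c_0\sum_{j\ge1}2^{-j\gamma}\chi_j$. Choose $c_0>0$ so that this density lies in $[\frac12,\frac32]$. The log odds are then bounded, and $T\chi_j=\frac{c_0}22^{-j\gamma}\chi_j$. With $g=dG/d\mu$, we have $b=\log\pi-T\log g+\text{constant}$.

Choose $m$ with $2^{-m}\asymp\sqrt\delta$. The terms $j\le m$ of $\log\pi$ equal $Th$ for some $h$ with $\|h\|_\infty=O(2^{m(2\gamma-1)})$. The remaining terms have supremum norm $O(2^{-m(1-\gamma)})$. After centering them, Lemma 2 gives
$$\omega(\delta)\le C\,2^{-2m(1-\gamma)}+C\,2^{m(2\gamma-1)}\sqrt\delta=O(\delta^{1-\gamma}).$$

For the converse, let $Q$ have density $\pi-t\chi_m$, where $t=c\,2^{-m(1-\gamma)}$. For small $c$, we have $\mathrm{Hel}(G_Q,G)\le Ct2^{-m\gamma}\le\sqrt\delta$ and $\mathrm{KL}(Q\|\pi)\le Ct^2$. Since $T$ is self-adjoint on $L^2(\mu)$,
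$$\int b\chi_m\,d\mu=\tfrac12 2^{-m(1-\gamma)}+O(2^{-m\gamma}).$$
The first term dominates because $\gamma>1/2$. Hence $J(Q)\ge c'\delta^{1-\gamma}$ for small $c$ and $\delta$. The same display shows that $b$ is not constant, so $\Delta(f_{\rm BFF})>0$.

(c) Assumption 1 holds because $\theta\log^2\theta$ is bounded on $(0,1)$. The function
$$b=\log2+\theta\log\theta+(1-\theta)\log(1-\theta)$$
is nonconstant and symmetric about $1/2$. The unconstrained maximizer of $J$ is $dQ\propto e^{-b}d\pi$, and $J(Q)>0$ by strict Jensen's inequality. By symmetry, $G_Q=G$. So $\omega\equiv J(Q)$, and $a=0$ in Algorithm 1. ∎

**Proof of Proposition 4.** Choose $w<\min\{\epsilon/3,1/2\}$ with $1/w$ a positive integer, and let $N$ be a large multiple of $1/w$. On $\Theta=\mathcal X=\{1,\dots,N\}$, define
$$p(x\mid\theta)=\sigma_\theta\,\mathbb I(x=\theta)+\frac{1-\sigma_\theta}N,\qquad
\sigma_\theta=\begin{cases}w^3,&\theta\le wN\quad\text{(faint)},\\1-w,&\theta>wN\quad\text{(bright)}.\end{cases}$$
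Assumption 1 holds, and so does Assumption 2 for every $f_h$.

*The corrected set.* Since $\mathbb P(X\ne\theta)\le2w$, Fano's inequality gives
$$H\le\log2+2w\log N<\epsilon\log N$$
for large $N$. The operator $T$ is invertible. Indeed, if $Th=0$ and $\bar h$ is the average of $h$, then $h(\theta)=-\bar h(1-\sigma_\theta)/\sigma_\theta$. Averaging forces $\bar h=0$, and hence $h=0$. For $h=T^{-1}b$, Corollary 2 gives $\Delta(f_h)=0$, and Theorem 3 gives the bound on $|R_{f_h}|$.

*ACORE and BFF.* We have $NG(\{x\})\in[w,2]$ and $\max_\theta p(x\mid\theta)\in[w^3,1]$. Also, $p(\theta\mid\theta)\in[w^3,1]$, and $Np(x\mid\theta)\in[w,1]$ for $x\ne\theta$. For both statistics it follows that, uniformly in $(x,\theta)$,
$$\bar f(x;\theta)=\big(\mathbb I(x=\theta)-\sigma_\theta\big)\log N+O_w(1).$$

Let $q(\cdot\mid x)$ put mass $w$ on $x$ and spread the rest uniformly over the faint values. For large $N$, the mean of $\bar f(x;\cdot)$ under $q$ is at least $(w^2-w^3)\log N-O_w(1)\ge0$. By concavity, the entropy of $q$ is at least $(1-w)\log(wN)$. The Gibbs formula therefore gives
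$$L_x(s)\ge(1-w)\log(wN)\qquad\text{for all }x\text{ and all }s\ge0.$$
For large $N$ this exceeds $(1-\epsilon)\log N$. Since $H+\Delta(f)=\min_{s\ge0}\mathbb E_GL_X(s)$, Theorem 3 completes the proof. ∎
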